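# Quantile and Distribution Treatment Effects on the Treated with Compound Outcomes: Changes-in-Changes on Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts, and amounts with a mass at zero, are often totals over a latent number of agents or events. This paper uses that structure, in place of a link function, to identify distributional effects in Difference-in-Differences designs. The law of the latent number is assumed to be group-specific and stable over time. Contributions are assumed i.i.d., with a period-specific law common to all groups. Both laws are otherwise unrestricted. If the control group's pre-treatment outcome is not identically zero, two groups and two periods point identify the whole counterfactual distribution, because the changes-in-changes formula holds for generating functions. Under a checkable overlap condition on the control group's share of zeros, a plug-in estimator is root-$N$ Gaussian uniformly over bounded sets of thresholds, and the bootstrap is valid. Without overlap, linear programming gives simultaneous bands with finite-sample coverage. For counts in the two-group, two-period design, on classes defined by an overlap gap $\zeta$ and two slope bounds, the minimax rate at each fixed threshold is $N^{-\frac1\pi\arcsin\frac{1-\zeta}{1+\zeta}}$ up to logarithms. The bands attain this rate without knowledge of $\zeta$.

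## 1 Introduction

Many policy outcomes are sums. Thefts on a city block add up the offences of the people who have access to it. A household's medical spending adds up the costs of its episodes of illness. Such outcomes are discrete or mixed, and the questions asked about them go beyond the mean. In the study of police and car theft by Di Tella and Schargrodsky (2004), for instance, one may ask how much protection raises the chance that a block has no theft. This is a value of the distribution treatment effect on the treated (DTT). The quantile treatment effect on the treated (QTT) describes the same change by rank.

Difference-in-Differences (DiD) methods have difficulty with these outcomes. The changes-in-changes model of Athey and Imbens (2006) leaves both group heterogeneity and time effects non-parametric, but with mass points it generally yields only bounds unless assumptions are added. Ghanem, Kédagni and Mourifié (2023) and Hounyo (2026) develop these bounds further. Point identification can be restored by imposing parallel trends on the distribution function (DF), either directly (Roth and Sant'Anna, 2023; Kim and Wooldridge, 2025) or after a known link (Fernández-Val et al., 2024). Other proposals restrict log-odds of categories (Boussim, 2025), transition probabilities (Ahn and Kasahara, 2026) or L-moments (Schindl et al., 2026).

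The closest work is Djuazon and Tsyawo (2024). They give uniform inference for link-based DiD with non-continuous outcomes, and they derive block-level counts from the choices of individual offenders. Their Proposition 1(b) connects the two parts when the untreated Poisson mean does not vary across groups, or does not vary over time. This leaves the case for which DiD exists: what does a model of this kind identify when groups and periods both differ?

This paper shows that it identifies the entire counterfactual distribution, with no link. The assumption is that groups differ in a time-stable distribution of the number of agents, while periods differ in the distribution of what each agent contributes. There are four main results.

1. **Identification.** The counterfactual generating function is $H_{gs}\circ H_{hs}^{-1}\circ H_{ht}$ near one, where $g,h$ are the treated and control groups and $s,t$ are the pre- and post-treatment periods. The only support condition is that the control group's pre-treatment outcome is not identically zero (Theorem 1).
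2. **Root-$N$ inference.** Under an overlap condition, the plug-in DF estimator satisfies a functional central limit theorem on bounded sets, and the bootstrap is valid. No density is needed (Theorem 2).
3. **Finite-sample inference.** Without overlap, a set defined by linear inequalities gives simultaneous bands for DTT and QTT at every sample size. It also gives a specification test that needs only two groups and two periods (Theorem 3).
4. **The cost of non-overlap.** For counts, two groups and two periods, and under two slope bounds, the minimax exponent for DTT at a fixed threshold is $\frac1\pi\arcsin\frac{1-\zeta}{1+\zeta}$. Here $\zeta$ bounds a gap that is computable from the control group's distributions. The finite-sample bands attain this exponent (Theorem 4).

Several ideas are borrowed. The cancellation behind Theorem 1 is that of Athey and Imbens (2006), applied to a different object. Bonhomme and Sauder (2011) use transforms in DiD; their additive model gives a product of characteristic functions rather than a composition. Abbring (2012) identifies duration models from a composite structure of Laplace transforms. The convolution series and exponential weighting behind Theorem 2 follow Buchmann and Grübel (2003). Comparing confidence limits across a monotone map, as in Theorem 3, appears on the DF scale in Hounyo (2026). Theorem 4 adapts the complex-analytic method that Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) use for known binomial thinning. Here the compounding law is unknown and arbitrary, which changes the extremal problem and the exponent.

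Section 2 sets out the model and identification. Section 3 gives the root-$N$ theory, Section 4 treats inference without overlap, and Section 5 concludes. The supplementary material contains all proofs and an extension to several types of agents.

## 2 The Model

### 2.1 Setup

There are finitely many groups and periods. A unit with $G=g$ is treated from period $g$ onward, and $G=\infty$ denotes never-treated units. A quadruple $(g,t,h,s)$ is *admissible* if $s<g\le t<h$. One such quadruple is fixed unless stated otherwise.

The potential outcomes $Y_\nu(0)$ and $Y_\nu(1)$ in period $\nu$ take values in $[0,\infty)$. The observed outcome $Y_\nu$ equals $Y_\nu(1)$ when $\nu\ge G$. Write $F_{g\nu}$ and $F^0_{g\nu}$ for the DFs of $Y_\nu$ and $Y_\nu(0)$ given $G=g$.

The generating function of a DF $F$ on $[0,\infty)$ is
$$H_F(z)=\int z^y\,dF(y),\qquad z\in[0,1],\qquad 0^0:=1 .$$
It is continuous, with $H_F(0)=F(0)$ and $H_F(1)=1$, and it is strictly increasing if $F(0)<1$. For $z\in(0,1)$ one has $H_F(z)=-\log z\int_0^\infty z^yF(y)\,dy$, so
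$$\sup_{z\in[0,1]}|H_F(z)-H_{\tilde F}(z)|\le\|F-\tilde F\|_\infty. \tag{1}$$
The generating functions of $F_{g\nu}$ and $F^0_{g\nu}$ are denoted $H_{g\nu}$ and $H^0_{g\nu}$.

### 2.2 Parameters of interest

With $F^\leftarrow(\tau)=\inf\{y:F(y)\ge\tau\}$, the targets are
$$\mathrm{DTT}_{gt}(y)=F_{gt}(y)-F^0_{gt}(y),\qquad \mathrm{QTT}_{gt}(\tau)=F_{gt}^{\leftarrow}(\tau)-(F^0_{gt})^{\leftarrow}(\tau).$$
In the crime example, $\mathrm{DTT}_{gt}(0)$ is the effect on the share of treated blocks with no theft. Only $F^0_{gt}$ is unobserved.

### 2.3 Identification

**Assumption 1 (Compounding).** For each period $\nu$ there are a latent size $U_\nu\in[0,\infty)$ and a non-random function $B_\nu:[0,1]\to[0,1]$ such that:

(a) $\mathbb E[z^{Y_\nu(0)}\mid U_\nu,G]=B_\nu(z)^{U_\nu}$ for all $z\in[0,1]$;

(b) the law of $U_\nu$ given $G$ does not depend on $\nu$.

Part (a) holds if $Y_\nu(0)$ is the sum of $U_\nu$ i.i.d. contributions that are independent of $(U_\nu,G)$ and have generating function $B_\nu$. Selection into treatment on size is unrestricted. A unit's size may change over time, and serial dependence is unrestricted. Nothing is assumed about treated outcomes.

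**Assumption 2 (No Anticipation).** $F_{g'\nu}=F^0_{g'\nu}$ for every group $g'$ and period $\nu<g'$.

When $F_{hs}(0)<1$, define the *overlap gap*
$$\zeta_0=\min\{z\in[0,1]:H_{ht}(z)\ge F_{hs}(0)\}.$$
Continuity gives $\zeta_0<1$. The gap is zero exactly when the control group's share of zeros does not fall between $s$ and $t$.

**Theorem 1 (Identification).** *Let Assumptions 1 and 2 hold and let $F_{hs}(0)<1$. Then*
$$H^0_{gt}(z)=H_{gs}\Big(H_{hs}^{-1}\big(H_{ht}(z)\big)\Big),\qquad z\in[\zeta_0,1], \tag{2}$$
*and $F^0_{gt}$ is the only DF on $[0,\infty)$ whose generating function satisfies (2). Hence $\mathrm{DTT}_{gt}(y)$ and $\mathrm{QTT}_{gt}(\tau)$ are identified for all $y\ge0$ and $\tau\in(0,1)$.*

Changes-in-changes loses point identification at mass points because the range of a DF has gaps. The range of a generating function is an interval, whatever the outcome distribution. The theorem does not need the laws of the sizes or of the contributions to be identified.

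If the three observed means are finite, differentiating (2) at one gives
$$\mathbb E[Y_t(0)\mid G=g]=\mathbb E[Y_s\mid G=g]\,\frac{\mathbb E[Y_t\mid G=h]}{\mathbb E[Y_s\mid G=h]}.$$
Thus (2) extends the multiplicative parallel trends of Poisson DiD (Wooldridge, 2023) from the mean to the distribution.

### 2.4 Examples

**Example 1 (Rare offences).** The random utility model of Djuazon and Tsyawo (2024) gives conditionally Poisson counts. Let a block's intensity be $\theta_\nu U_\nu$, where $U_\nu$ has any time-stable, group-specific law. Assumption 1 holds with $B_\nu(z)=e^{-\theta_\nu(1-z)}$. This includes both cases of their Proposition 1(b), and it allows group effects, time effects and block heterogeneity together.

**Example 2 (Repeat offenders).** A block is accessible to $U_\nu$ potential offenders. Each independently draws a type and utility shocks from a period-specific law common to all blocks, and then chooses a number of offences. Assumption 1(a) holds for every decision rule. Wages and sanctions may alter the whole distribution of offences per person over time.

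**Example 3 (Mixed outcomes).** If each agent contributes the value of the goods stolen, the total can have an atom at zero and a continuous part. More generally, part (a) holds for $Y_\nu(0)=X_\nu(U_\nu)$, where $X_\nu$ is a non-decreasing Lévy process independent of $(U_\nu,G)$.

**Example 4 (No link gives the right answer).** Control blocks have one agent. Treated blocks have none with probability $1/3$ and two otherwise. Each agent offends once with probability $1/2$ in period $s$ and $1/4$ in period $t$, and otherwise does not offend. Then $F_{hs}(0)=F_{gs}(0)=1/2$ and $F_{ht}(0)=3/4$. Parallel trends under any strictly increasing link predicts $F^0_{gt}(0)=3/4$. The true value, which (2) returns, is $17/24$.

### 2.5 Invariance to Aggregation

Assumption 1 is preserved when groups are pooled in fixed proportions and when a fixed number of independent units are merged. For counts, it is also preserved when events are recorded independently with a period-specific probability. The first two properties single out formula (2).

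Let $\mathcal B$ be the set of finitely supported laws on $\mathbb N_0=\{0,1,\dots\}$. Fix control laws $P_{hs},P_{ht}\in\mathcal B$, with $P_{hs}$ not concentrated at zero. A *rule* $T$ assigns predicted counterfactual moments $m_1,m_2,\dots$ to each treated baseline law $P\in\mathcal B$. Record them as the formal series $T(P)=1+\sum_{k\ge1}m_ku^k/k!$.

**Proposition 1 (Characterisation).** *Exactly one rule satisfies the following for all $P,P'\in\mathcal B$ and $a\in[0,1]$:*

*(i) pooling: $T(aP+(1-a)P')=aT(P)+(1-a)T(P')$;*

*(ii) merging of two independent treated units: $T(P*P)=T(P)^2$;*

*(iii) correctness under random assignment: $T(P_{hs})$ is the moment series of $P_{ht}$.*

*It assigns to $P$ the Taylor series of $H_P\circ H_{hs}^{-1}\circ H_{ht}(e^u)$ at $u=0$.*

## 3 Asymptotic Theory

### 3.1 Sampling

Let $S_{j\nu}$ indicate that unit $j$ is observed in period $\nu$. The following scheme, taken from Djuazon and Tsyawo (2024), covers repeated cross-sections and complete or incomplete panels.

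**Assumption 3 (Sampling).** The vectors $(G_j,(S_{j\nu},Y_{j\nu})_\nu)$, $j=1,\dots,N$, are i.i.d. For each $\nu$, $S_{\nu}$ is independent of $(Y_{\nu},G)$. All $\pi_\nu=\mathbb P(S_\nu=1)$ and $p_g=\mathbb P(G=g)$ are positive.

Let $n_{g\nu}$ be the number of observations in cell $(g,\nu)$. Let $\widehat F_{g\nu}$ be their empirical DF and $\widehat H_{g\nu}$ its generating function.

### 3.2 Estimation

Put $J=(-1,1)$ if $Y_s$ is integer-valued, in which case its generating functions extend to $J$ as power series. Put $J=(0,1)$ otherwise.

**Assumption 4 (Overlap).** There is $z_0\in J$ such that $H_{hs}(z_0)=F_{ht}(0)$ and $H_{hs}'>0$ on $[z_0,1)$.

This condition involves only the observed control distributions. It holds for any type of outcome if $F_{hs}(0)<F_{ht}(0)<1$. In Example 1 it holds whenever $0<\theta_t<2\theta_s$ and control sizes are not all zero.

Let $\hat z$ be the largest root in $J$ of $\widehat H_{hs}(z)=\widehat F_{ht}(0)$. Let $\widehat Q=\widehat F_{ht}-\widehat F_{ht}(0)$, which is the DF of a sub-probability measure on $(0,\infty)$. Write $\widehat Q^{*k}$ for the DF of its $k$-fold convolution, with $\widehat Q^{*0}\equiv1$. The estimator is
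$$\widehat F^{0}_{gt}(y)=\sum_{k\ge0}\hat\gamma_k\,\widehat Q^{*k}(y),\qquad 
\hat\gamma_k=\frac1{k!}\Big(\frac{1}{\widehat H_{hs}'(z)}\frac{d}{dz}\Big)^k\widehat H_{gs}(z)\Big|_{z=\hat z}. \tag{3}$$
It is set to zero if $\hat z$ does not exist or is not a simple root. The sum has finitely many non-zero terms at each $y$, and there is no tuning parameter. At $y=0$, the estimate is the average of $\hat z^{\,Y_{js}}$ in the treated group's pre-treatment cell.

### 3.3 Weak Convergence and Bootstrap Validity

**Theorem 2.** *Let Assumptions 1–4 hold and let $K<\infty$. Then*
$$\sqrt N\big(\widehat F_{gt}-F_{gt},\ \widehat F^0_{gt}-F^0_{gt}\big)\rightsquigarrow(\mathbb G_{gt},\mathbb G^0_{gt})\quad\text{in }\ell^\infty([0,K])^2,$$
*where the limit is a tight mean-zero Gaussian process. The bootstrap that resamples units consistently estimates its law. Both statements hold jointly over the admissible quadruples that satisfy Assumption 4.*

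The estimated DTT process therefore has limit $\mathbb G_{gt}-\mathbb G^0_{gt}$. Joint bands for the two DFs can be inverted into QTT bands as in Chernozhukov et al. (2020).

## 4 Inference and Testing without Overlap

### 4.1 Finite-Sample Bands

Fix $\alpha\in(0,1)$ and set
$$\varepsilon=\sqrt{\frac{\log(8/\alpha)}{2\min\{n_{gs},n_{gt},n_{hs},n_{ht}\}}}.$$
Let $\mathbb S=\mathbb N_0$ if $Y_t(0)$ is known to be a count, and $\mathbb S=[0,\infty)$ otherwise. Let $\mathcal C$ be the set of DFs $F$ on $\mathbb S$ such that, for all $x,z\in[0,1]$,
$$\begin{aligned}
\widehat H_{hs}(x)+2\varepsilon\le\widehat H_{ht}(z)&\ \Longrightarrow\ H_F(z)\ge\widehat H_{gs}(x)-\varepsilon,\\
\widehat H_{hs}(x)-2\varepsilon\ge\widehat H_{ht}(z)&\ \Longrightarrow\ H_F(z)\le\widehat H_{gs}(x)+\varepsilon.
\end{aligned}\tag{4}$$
If a cell is empty, no restriction is imposed. The DTT band is
$$\widehat I(y)=\Big[\widehat F_{gt}(y)-\varepsilon-\sup_{F\in\mathcal C}F(y),\ \ \widehat F_{gt}(y)+\varepsilon-\inf_{F\in\mathcal C}F(y)\Big].$$
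The QTT band at $\tau$ collects $F_1^\leftarrow(\tau)-F^\leftarrow(\tau)$ over $F\in\mathcal C$ and DFs $F_1$ with $\|F_1-\widehat F_{gt}\|_\infty\le\varepsilon$.

The restrictions (4) are linear in $F$, so the endpoints of $\widehat I(y)$ are values of infinite-dimensional linear programmes. Imposing (4) only on a grid enlarges $\mathcal C$ and preserves coverage.

**Theorem 3 (Coverage and Consistency).** *Let Assumption 3 hold and let $F_{hs}(0)<1$.*

*(a) Under Assumptions 1 and 2, for every $N$, with probability at least $1-\alpha$, $F^0_{gt}\in\mathcal C$ and the bands cover $\mathrm{DTT}_{gt}(y)$ and $\mathrm{QTT}_{gt}(\tau)$ for all $y\ge0$ and $\tau\in(0,1)$.*

*(b) Under Assumptions 1 and 2, almost surely, every selection $F_N\in\mathcal C$ along sample sizes tending to infinity converges weakly to $F^0_{gt}$. If $\mathbb S=\mathbb N_0$, the convergence is uniform in $y$.*

*(c) If no DF on $\mathbb S$ has the right-hand side of (2) as its generating function on $[\zeta_0,1]$, then almost surely $\mathcal C$ is empty for all large $N$.*

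Rejecting when $\mathcal C$ is empty is therefore a level-$\alpha$ test of Assumptions 1 and 2. It is consistent against the violations in (c), and such violations exist. For instance, let the control outcome move from the constant two to a fair Bernoulli variable, and let the treated baseline be the constant one. Then (2) would make the Bernoulli variable a sum of two i.i.d. variables, which is impossible.

### 4.2 The Minimax Rate for Counts

Consider two groups and two periods, with the $p_g$ and $\pi_\nu$ fixed. For $\zeta\in[0,1)$ and $L\ge2$, let $\mathcal P(\zeta,L)$ be the set of laws with integer-valued outcomes that satisfy Assumptions 1–3 and
$$H_{ht}(z)-F_{hs}(0)\ge\frac{z-\zeta}{L}\ \text{ on }[\zeta,1],\qquad H_{gs}'\le L\,H_{hs}'\ \text{ on }(0,1). \tag{5}$$
The first bound says that $\zeta_0\le\zeta$, with a margin. The second limits how different the groups are. Both concern observed distributions. They hold with $\zeta=\zeta_0$ and some $L$ whenever the treated baseline has a finite mean and the control outcome equals one with positive probability in both periods. Define
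$$\kappa=\kappa(\zeta)=\frac1\pi\arcsin\frac{1-\zeta}{1+\zeta}.$$

**Theorem 4 (Minimax Rate).** *Fix $\zeta\in[0,1)$, $L\ge2$, $y\in\mathbb N_0$ and $\alpha\in(0,1)$, and take $\mathbb S=\mathbb N_0$. There are constants $c,C>0$, not depending on $N$, such that the following hold.*

*(a) The band, which uses neither $\zeta$ nor $L$, satisfies*
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(\zeta,L)}P\Big(\mathrm{DTT}_{gt}(y)\in\widehat I(y)\ \text{ and }\ \mathrm{length}\,\widehat I(y)\le CN^{-\kappa}(\log N)^{2y}\Big)\ge1-\alpha.$$

*(b) With the infimum taken over all estimators,*
$$\liminf_{N\to\infty}\ \inf_{\hat\vartheta}\ \sup_{P\in\mathcal P(\zeta,L)}P\Big(|\hat\vartheta-\mathrm{DTT}_{gt}(y)|\ge cN^{-\kappa}(\log N)^{-4}\Big)\ge\frac12 .$$
*Moreover, any interval with coverage at least $1-\alpha$ on $\mathcal P(\zeta,L)$ has length at least $cN^{-\kappa}(\log N)^{-4}$ with probability at least $1-2\alpha-o(1)$, along some sequence of laws in the class.*

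The exponent is $1/2$ at $\zeta=0$ and $1/6$ at $\zeta=1/3$. It is positive for every $\zeta<1$, so on these classes a lack of overlap never reduces the rate to a logarithmic one.

Part (b) is a worst-case statement. Its least favourable laws have very dispersed pre-treatment contributions, so that a sum reveals essentially only its largest term. Smaller models allow faster rates. If $B_t(z)=z$ and $B_s(z)=\zeta+(1-\zeta)z$ are known, the problem at $y=0$ is lossy population recovery, whose exponent is $\min\{1/2,(1-\zeta)/(2\zeta)\}$ (Polyanskiy, Suresh and Wu, 2017). Theorem 2 likewise gives a root-$N$ rate at some fixed laws with $\zeta_0>0$.

## 5 Conclusion

When untreated outcomes compound a stable, group-specific size with common, period-specific contributions, distributional DiD needs neither continuity nor a link. The counterfactual is point identified by composing generating functions, and simultaneous bands are valid in finite samples. Estimation on bounded sets of thresholds is root-$N$ under overlap. For counts in the two-by-two design satisfying (5), the overlap gap determines the minimax exponent.

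The model has limits. It is not invariant to non-linear transformations of the outcome, and it does not contain link-based parallel trends. For non-integer outcomes without overlap, this paper proves identification, coverage and consistency, but no rate. The logarithmic factors in Theorem 4 do not match, and no numerical evidence on the width of the bands is offered.

---

# Supplementary Material

## S.1 Proofs of results in the main text

### S.1.1 Proof of Theorem 1

For each group $g'$, let $A_{g'}(w)=\mathbb E[w^{U_\nu}\mid G=g']$ for $w\in[0,1]$. By Assumption 1, this function does not depend on $\nu$, and $H^0_{g'\nu}=A_{g'}\circ B_\nu$. By Assumption 2, $H^0_{g'\nu}=H_{g'\nu}$ in the cells $(g,s)$, $(h,s)$ and $(h,t)$.

Since $F_{hs}(0)<1$, the size in group $h$ is not almost surely zero, so $A_h$ is strictly increasing. Also, $H_{hs}$ is a bijection from $[0,1]$ onto $[F_{hs}(0),1]$.

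For $z\in[\zeta_0,1]$, put $x=H_{hs}^{-1}(H_{ht}(z))$. Then $A_h(B_s(x))=A_h(B_t(z))$, and hence $B_s(x)=B_t(z)$. Applying $A_g$ gives (2).

For any DF $F$ on $[0,\infty)$, the Laplace transform $u\mapsto H_F(e^{-u})$ is analytic on $(0,\infty)$. Its values on a non-degenerate interval therefore determine it, and it determines $F$. Since $\zeta_0<1$, uniqueness follows. ∎

### S.1.2 Proof of Proposition 1

Apply (ii) to $(P+P')/2$ and expand both sides using (i). After cancelling the squares by (ii), this gives $T(P*P')=T(P)T(P')$.

Let $\delta_k$ be the point mass at $k$, and put $\omega=T(\delta_1)$. The series $T(\delta_0)$ is invertible and equals its square, so it equals one. Thus $T(\delta_k)=\omega^k$, and (i) gives $T(P)=H_P(\omega)$.

Condition (iii) now reads $H_{hs}(\omega)=H_{ht}(e^u)$. Since $H_{hs}'(1)>0$, this has exactly one formal solution with constant term one, namely the Taylor series of $H_{hs}^{-1}(H_{ht}(e^u))$. Conversely, $P\mapsto H_P(\omega)$ with this $\omega$ satisfies (i)–(iii). ∎

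### S.1.3 Proof of Theorem 2

Let $\mathbb B$ be the space of bounded càdlàg functions on $[0,\infty)$ with the supremum norm. Write $\mathbf F=(F_1,F_2,F_3)\in\mathbb B^3$, $\mathbf F_0=(F_{hs},F_{gs},F_{ht})$ and $q=F_{ht}(0)$. For $i=1,2$, define $H_i$ on a complex domain $\Omega$ as follows.

- If $J=(0,1)$, let $\Omega$ be the open unit disc without $(-1,0]$, and let $H_i(z)=-\log z\int_0^\infty z^yF_i(y)\,dy$.
- If $J=(-1,1)$, let $\Omega$ be the open unit disc, and let $H_i(z)=(1-z)\sum_{k\ge0}z^kF_i(k)$. In this case, a "triple of DFs" has $F_1,F_2$ supported on $\mathbb N_0$.

For DFs, $H_i$ is the holomorphic extension of the generating function. On compact subsets of $\Omega$, both $H_i$ and $H_i'$ are bounded linear functions of $F_i$. On $(0,1)$, $|H_i|\le\|F_i\|_\infty$.

**Step 1: the coefficients.** The point $z_0$ is a simple zero of $H_{hs}-q$. Choose a closed disc $\mathcal D\subset\Omega$, centred at $z_0$, that contains no other zero. Put $4\rho=\min_{\partial\mathcal D}|H_{hs}-q|$, and let $z_1$ be the rightmost point of $\mathcal D$. By Assumption 4, $H_{hs}-q\ge4\rho$ on $[z_1,1]$. Choose $b>0$ with $H_{ht}(e^{-b})-q<\rho/2$.

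There is an open ball $\mathcal N$ around $\mathbf F_0$ on which
$$\big|(H_1-F_3(0))-(H_{hs}-q)\big|\le\rho\quad\text{on }\partial\mathcal D\cup[z_1,1),$$
and on which, whenever $F_3$ is a DF, the function $Q=F_3-F_3(0)$ satisfies $\int e^{-by}dQ(y)\le\rho$. The second property uses (1).

Take $\mathbf F\in\mathcal N$ and $|w|<3\rho$. By Rouché's theorem, $H_1(z)=F_3(0)+w$ has exactly one root $z(w)$ in $\mathcal D$, and it is simple. The residue theorem and a geometric series give
$$H_2(z(w))=\sum_{k\ge0}\gamma_k(\mathbf F)w^k,\qquad 
\gamma_k(\mathbf F)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{H_2(z)H_1'(z)}{(H_1(z)-F_3(0))^{k+1}}\,dz. \tag{S.1}$$
On $\partial\mathcal D$ one has $|H_1-F_3(0)|\ge3\rho$. Hence each $\gamma_k$ is Fréchet differentiable on $\mathcal N$, with
$$|\gamma_k|+\|\gamma_k'\|\le C(k+1)(3\rho)^{-k}. \tag{S.2}$$
The root $z(0)$ is real, by conjugation symmetry, and there is no root in $[z_1,1)$. So $z(0)$ is the largest root in $J$.

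For triples of DFs in $\mathcal N$, define
$$\phi(\mathbf F)=\sum_{k\ge0}\gamma_k(\mathbf F)\,Q^{*k}\quad\text{on }[0,K].$$
By the chain rule, the $\hat\gamma_k$ in (3) are the Taylor coefficients in (S.1). Thus $\widehat F^0_{gt}=\phi(\widehat F_{hs},\widehat F_{gs},\widehat F_{ht})$ whenever this triple lies in $\mathcal N$.

**Step 2: $\phi(\mathbf F_0)=F^0_{gt}$.** Assumption 4 implies $F_{hs}(0)<1$ and $q<1$. Let $\Gamma=H_{gs}\circ(H_{hs}|_{[z_0,1]})^{-1}$, which is real-analytic on $[q,1)$. The functions $H^0_{gt}$ and $\Gamma\circ H_{ht}$ are real-analytic on $(0,1)$, and by Theorem 1 they agree on $(\zeta_0,1)$. They therefore agree on $(0,1)$.

Put $Q_0=F_{ht}-q$. For $0<z\le e^{-b}$, the number $w=H_{ht}(z)-q=\int z^y\,dQ_0$ lies in $[0,\rho]$. The solution of $H_{hs}=q+w$ in $[z_0,1]$ lies in $[z_0,z_1]\subset\mathcal D$. So (S.1) gives
$$H^0_{gt}(z)=\sum_k\gamma_k(\mathbf F_0)\Big(\int z^y\,dQ_0\Big)^k.$$
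By (S.2), $\sum_k\gamma_k(\mathbf F_0)e^{-by}dQ_0^{*k}(y)$ converges in total variation to a finite signed measure. The last display says that this measure has the same Laplace transform as $e^{-by}dF^0_{gt}(y)$. The two measures are equal, which proves the claim.

**Step 3: Hadamard differentiability.** Write $(u*R)(y)=\int_{[0,y]}u(y-x)\,dR(x)$. For a triple of DFs in $\mathcal N$, the measure $Q^{*j}*Q_0^{*l}$ has mass at most $e^{bK}\rho^{j+l}$ on $[0,K]$. Also,
$$Q^{*k}-Q_0^{*k}=\sum_{j=0}^{k-1}(Q-Q_0)*\big(Q^{*j}*Q_0^{*(k-1-j)}\big). \tag{S.3}$$
Together with (S.2), this bounds the $k$th term of $\phi(\mathbf F)-\phi(\mathbf F_0)$ by $C(k+1)^23^{-k}\|\mathbf F-\mathbf F_0\|$. By dominated convergence, it suffices to differentiate term by term.

Let $\mathbf F_0+a_n\mathbf u_n$ be triples of DFs, with $a_n\to0$ and $\mathbf u_n\to\mathbf u=(u_1,u_2,u_3)$ in $\mathbb B^3$. Then $v_n=(Q_n-Q_0)/a_n$ converges uniformly to $v=u_3-u_3(0)$. Each $R_n=Q_n^{*j}*Q_0^{*(k-1-j)}$ has mass at most one and converges uniformly to $R=Q_0^{*(k-1)}$.

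It follows that $v_n*R_n\to v*R$ uniformly on $[0,K]$. Indeed, replacing $v_n$ by $v$ costs at most $\|v_n-v\|_\infty$. The càdlàg function $v$ is a uniform limit on $[0,K]$ of finite linear combinations of indicators $1_{[a,\infty)}$. For such an indicator, the convolution is $R_n(\cdot-a)$, which converges uniformly.

By (S.3), $\phi$ is therefore Hadamard differentiable at $\mathbf F_0$, with bounded linear derivative
$$\phi'(\mathbf u)=\sum_{k\ge0}\gamma_k'(\mathbf F_0)[\mathbf u]\,Q_0^{*k}+\sum_{k\ge1}k\,\gamma_k(\mathbf F_0)\,\big(u_3-u_3(0)\big)*Q_0^{*(k-1)}.$$

**Step 4: the delta method.** The functions $S_\nu1\{G=g'\}1\{Y_\nu\le y\}$, over all cells and $y\in[0,\infty]$, form a finite union of VC classes, hence a Donsker class. Each $\widehat F_{g'\nu}(y)$ is a ratio of two empirical means over this class, and the denominator has limit $\pi_\nu p_{g'}>0$. So the processes $\sqrt N(\widehat F_{g'\nu}-F_{g'\nu})$ converge jointly to tight Gaussian processes $\mathbb G_{g'\nu}$, with the covariances of
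$$\frac{S_\nu1\{G=g'\}}{\pi_\nu p_{g'}}\big(1\{Y_\nu\le y\}-F_{g'\nu}(y)\big).$$
The limits lie in the closed subspace $\mathbb B$. The unit-level bootstrap is consistent for them by Theorems 3.6.1 and 3.9.11 of van der Vaart and Wellner (1996).

The empirical and bootstrap triples lie in $\mathcal N$ with probability tending to one. Hadamard differentiable maps preserve weak convergence and bootstrap consistency (ibid., Theorems 3.9.4 and 3.9.11). This proves the result with $\mathbb G^0_{gt}=\phi'(\mathbb G_{hs},\mathbb G_{gs},\mathbb G_{ht})$. Stacking the finitely many maps $\phi$ gives the joint statement. ∎

### S.1.4 Proof of Theorem 3

**Part (a).** Conditionally on $(S_{j\nu},G_j)_{j\le N}$, the observations in a cell of period $\nu$ are i.i.d. from that cell's DF. For $n$ i.i.d. draws from any DF, $\mathbb P(\|\widehat F-F\|_\infty>a)\le2e^{-2na^2}$ (Massart, 1990). Apply this at level $\alpha/4$ in each cell. The event
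$$\mathcal E=\big\{\|\widehat F_{g'\nu}-F_{g'\nu}\|_\infty\le\varepsilon\ \text{ in all four cells}\big\}$$
then has probability at least $1-\alpha$. By (1), the generating functions obey the same bounds on $\mathcal E$.

On $\mathcal E$, the first premise in (4) gives $H_{hs}(x)\le H_{ht}(z)$. Since $A_h$ is strictly increasing, $B_s(x)\le B_t(z)$. Applying $A_g$ gives $H^0_{gt}(z)\ge H_{gs}(x)\ge\widehat H_{gs}(x)-\varepsilon$. The second implication is symmetric. So $F^0_{gt}\in\mathcal C$ on $\mathcal E$, and both bands cover.

**Parts (b) and (c).** Almost surely, $\varepsilon\to0$ and the empirical generating functions converge uniformly. Work on this event. Let $R$ denote the right-hand side of (2), and suppose $F_N\in\mathcal C$ along an infinite sequence of sample sizes.

Fix $z\in(\zeta_0,1)$. Since $H_{ht}$ is either strictly increasing or identically one, $x^*=H_{hs}^{-1}(H_{ht}(z))$ lies in $(0,1]$. For each $x<x^*$, the first premise in (4) eventually holds. Letting $x\uparrow x^*$ gives $\liminf H_{F_N}(z)\ge R(z)$. The second implication gives $\limsup H_{F_N}(z)\le R(z)$ if $x^*<1$, and this bound is trivial if $x^*=1$.

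By Helly's theorem, every subsequence has a further subsequence converging vaguely to a sub-probability measure on $\mathbb S$. Its generating function equals $R$ on $(\zeta_0,1)$. Since $R(1-)=1$, it is a probability measure. By continuity, the equality extends to $[\zeta_0,1]$.

In case (c) this is a contradiction. In case (b), Theorem 1 shows that every such limit is $F^0_{gt}$. On $\mathbb N_0$, weak convergence implies uniform convergence by Scheffé's lemma. ∎

### S.1.5 An extrapolation lemma

Write $\sigma=(1-\zeta)/(1+\zeta)=\sin(\pi\kappa)$.

**Lemma S.1.** *Let $D(z)=\sum_kd_kz^k$ with $\sum_k|d_k|\le2$. Suppose that $|D|\le2\eta$ on $[\zeta,1]$, where $0<\eta\le e^{-2}$. Then*
$$|d_k|\le2e^3\,\eta^{2\kappa}\,(\log(1/\eta))^{2k}\qquad\text{for all }k\ge0.$$

**Proof.** For $\theta=x+i\beta$ with $0\le x\le\pi/2$, put
$$z(\theta)=\frac{\sin\theta-\sigma}{\sin\theta+\sigma}.$$
Since $\operatorname{Re}\sin\theta=\sin x\cosh\beta$, one has $|z(\theta)|\le1$, strictly when $x>0$. On the line $x=\pi/2$, $\sin\theta=\cosh\beta$ and $z(\theta)\in[\zeta,1)$. Hadamard's three-lines theorem gives
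$$|D(z(\theta))|\le2\eta^{2x/\pi}.$$

Let $|z|=r\le1/2$, and put $v=\sigma(1+z)/(1-z)$. The sine maps the strip $0<x\le\pi/2$ onto the right half-plane. So $v=\sin\theta$, and hence $z=z(\theta)$, for some $\theta$ in that strip.

The identity $|\sin\theta\pm1|=\cosh\beta\pm\sin x$ gives $\sin x=(|v+1|-|v-1|)/2$. This expression is 1-Lipschitz in $v$ and equals $\sigma$ at $v=\sigma$. Since $|v-\sigma|\le4r$, it follows that $\sin x\ge\sigma-4r$.

If $a=\pi\kappa-x>0$, then
$$4r\ge\sin(\pi\kappa)-\sin x=2\cos(\pi\kappa-a/2)\sin(a/2)\ge2\sin^2(a/2)\ge2a^2/\pi^2 .$$
In all cases, therefore, $2x/\pi\ge2\kappa-3\sqrt r$. Take $r=(\log(1/\eta))^{-2}$. Then $|D|\le2e^3\eta^{2\kappa}$ on $|z|=r$, and Cauchy's estimate finishes the proof. ∎

### S.1.6 Proof of Theorem 4

**Part (a).** By (5), $F_{hs}(0)<1$ and the map $\Gamma=H_{gs}\circ H_{hs}^{-1}$ is $L$-Lipschitz on $[F_{hs}(0),1]$. Work on $\mathcal E$, and suppose $4L\varepsilon\le(1-\zeta)/2$. Take $F\in\mathcal C$ and put $D=H_F-H^0_{gt}$.

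For $z\in[\zeta+4L\varepsilon,1]$, the number $w=H_{ht}(z)$ is at least $F_{hs}(0)+4\varepsilon$. Choose $x$ with $H_{hs}(x)=w-4\varepsilon$. The first premise in (4) holds, so
$$H_F(z)\ge\Gamma(w-4\varepsilon)-2\varepsilon\ge H^0_{gt}(z)-(4L+2)\varepsilon.$$
If $w+4\varepsilon\le1$, the symmetric argument gives $D(z)\le(4L+2)\varepsilon$. Otherwise $H^0_{gt}(z)=\Gamma(w)\ge1-4L\varepsilon$, and the same bound holds because $H_F\le1$.

The generating function of a count is increasing and convex, so its derivative at $z$ lies in $[0,1/(1-z)]$. Hence $|D'|\le2/(1-\zeta)$ on $[\zeta,\zeta+4L\varepsilon]$. It follows that
$$|D|\le C_1\varepsilon\ \text{ on }[\zeta,1],\qquad C_1=4L+2+\frac{8L}{1-\zeta}.$$
When $C_1\varepsilon\le e^{-2}$, Lemma S.1 with $\eta=C_1\varepsilon$ gives, uniformly in $F\in\mathcal C$,
$$|F(y)-F^0_{gt}(y)|\le\sum_{k\le y}|d_k|\le C_2\,\varepsilon^{2\kappa}(\log(1/\varepsilon))^{2y}.$$
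One always has $\varepsilon\ge N^{-1/2}$. The cell sizes are binomial with fixed success probabilities, so $\varepsilon\le C_3N^{-1/2}$ with probability tending to one, uniformly over the class. Since $2\kappa\le1$, part (a) follows.

**Part (b).** Put $r_N=N^{-\kappa}(\log N)^{-4}$. It suffices to find two laws $P_0,P_1\in\mathcal P(\zeta,2)$, depending on $N$, with two properties. Their values of $\mathrm{DTT}_{gt}(y)$ differ by at least $2cr_N$, and the total variation distance between the laws of their samples tends to zero. Any estimator then errs by at least $cr_N$ with probability at least $1/2-o(1)$ under one of them. Any valid interval contains both values with $P_0$-probability at least $1-2\alpha-o(1)$.

Throughout, the observation indicators are independent of everything else, and the two periods are independent given the group.

If $\zeta=0$, let all untreated outcomes equal one. Let $Y_t(1)$ take values in $\{0,y+1\}$, with probability $1/2$ or $1/2+r_N$ at zero. Since $r_N=o(N^{-1/2})$, both properties hold.

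From now on $\zeta\in(0,1)$, so that $\kappa<1/2$. Define
$$\eta=N^{-1/2}(\log N)^{-3/(2\kappa)},\qquad\lambda=\frac2\pi\log\frac1\eta,\qquad\varrho=1-\frac1\lambda.$$
Then $\lambda$ is of order $\log N$. All statements below are for large $N$.

**Step 1: an extremal function.** On the open unit disc, put
$$f(z)=\eta\cosh\big(\lambda\arccos v(z)\big),\qquad v(z)=\sigma_\lambda\frac{1+z}{1-z},\qquad\sigma_\lambda=\frac{1-\varrho\zeta}{1+\varrho\zeta}.$$
Here $\operatorname{Re}v>0$. Off $[1,\infty)$, the principal value of $\arccos v$ has real part in $(0,\pi/2)$. Its two boundary values on $[1,\infty)$ are $\pm i\operatorname{arccosh}v$. Since $\cosh$ is even, $f$ extends continuously across this cut, and hence holomorphically.

The function $f$ is real on $(-1,1)$, and $|f|\le\eta e^{\lambda\pi/2}=1$. Its Taylor coefficients are therefore real and bounded by one.

On $[\varrho\zeta,\varrho]$ one has $v=\cosh\beta$ with $\beta\ge0$, and $f=\eta\cos(\lambda\beta)$. There $|df/dv|=\eta\lambda|\sin\lambda\beta|/\sinh\beta\le\eta\lambda^2$ and $v'\le2\lambda^2$. Hence
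$$|f|\le\eta\quad\text{and}\quad|f'|\le2\eta\lambda^4\qquad\text{on }[\varrho\zeta,\varrho]. \tag{S.4}$$
Since $\sigma<1$, one has $\arcsin\sigma_\lambda=\pi\kappa+O(1/\lambda)$. Therefore
$$f(0)\ge\tfrac12e^{-\lambda\arcsin\sigma_\lambda}\ge c_1\eta^{2\kappa}. \tag{S.5}$$

**Step 2: two size distributions.** Define
$$A(z)=\frac z2+\frac{1-\varrho}{2(1-\varrho z)},\qquad\Delta(z)=\frac{(\varrho z)^y}{8\lambda}\big(f(\varrho z)-f(\varrho)\big).$$
The function $A$ is a probability generating function with coefficients $a_k\ge\varrho^k/(2\lambda)$. The coefficients of $\Delta$ satisfy $|\Delta_k|\le\varrho^k/(4\lambda)\le a_k/2$, and $\Delta(1)=0$. So $A+\Delta$ is also a probability generating function, and $(A+\Delta)'\le2A'$ on $[0,1]$. Both laws have second moment $O(\lambda^2)$.

By (S.4), $|\Delta'|\le\eta\lambda^3$ on $[\zeta,1]$, and so $|\Delta(\zeta)|\le\eta\lambda^3$. Since $\Delta_k=0$ for $k<y$, the two DFs differ at $y$ by
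$$\Delta_y=\frac{\varrho^y}{8\lambda}\big(f(0)-f(\varrho)\big)\ge c_2\frac{\eta^{2\kappa}}{\lambda}\ge2c\,r_N. \tag{S.6}$$
This uses (S.4), (S.5) and $2\kappa<1$.

**Step 3: the contributions.** Let $m=N^2$. Give each number $u\in[0,1]$ a *level*: $\ell(u)=0$ if $u\le\zeta$, and $\ell(u)=\lceil m(u-\zeta)/(1-\zeta)\rceil$ otherwise. Let $\mathsf K(u,\cdot)$ be the point mass at zero if $\ell(u)=0$, and the uniform law on $\{1,\dots,m^{\ell(u)}\}$ otherwise.

In period $s$, agents act independently. Agent $i$ draws $V_i$ uniformly on $[0,1]$ and contributes a draw from $\mathsf K(V_i,\cdot)$. Thus $B_s(0)=\zeta$. In period $t$ each agent contributes one, so $B_t(z)=z$.

Take $A_h=A$ under both laws. Take $A_g=A$ under $P_0$ and $A_g=A+\Delta$ under $P_1$. Let $Y_t(1)=0$.

Then $H_{ht}=A$ and $F_{hs}(0)=A(\zeta)$. Since $A'\ge1/2$, the first bound in (5) holds with $L=2$. The second follows from $A_g'\le2A'$ and the chain rule. So both laws lie in $\mathcal P(\zeta,2)$. Because $H^0_{gt}=A_g$, (S.6) gives the required separation.

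**Step 4: indistinguishability.** The two observed laws differ only through $F_{gs}$. It is therefore enough to compare $N$ independent draws from that cell.

For a unit in the cell, let $V=\max\{\zeta,V_1,\dots,V_{U_s}\}$. Its DF on $[\zeta,1]$ is $A_g$, with an atom $A_g(\zeta)$ at $\zeta$. The chi-squared divergence between its two laws is
$$\chi^2=\frac{\Delta(\zeta)^2}{A(\zeta)}+\int_\zeta^1\frac{\Delta'(u)^2}{A'(u)}\,du\le\Big(\frac2\zeta+2\Big)\eta^2\lambda^6 .$$
Hence $N\chi^2=O\big((\log N)^{6-3/\kappa}\big)\to0$. The total variation distance between $N$ copies of $V$ under the two laws is at most $\frac12\{(1+\chi^2)^N-1\}^{1/2}$, which tends to zero. Applying $\mathsf K$ to each copy cannot increase it.

It remains to compare $Y_s$ with a draw from $\mathsf K(V,\cdot)$. Given $U_s=k$, the probability that two agents share a positive level is at most $k^2/m$. Condition on values $V_1,\dots,V_k$ with no such tie.

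If no level is positive, both variables are zero. Otherwise, the agent with the highest level $\ell=\ell(V)$ contributes a uniform draw from $\{1,\dots,m^\ell\}$. The others contribute an independent total of at most $km^{\ell-1}$. Adding that total changes the uniform law by at most $k/m$ in total variation.

Under either law, the distance between the law of $Y_s$ and that of a draw from $\mathsf K(V,\cdot)$ is thus at most $2\,\mathbb E[U_s^2\mid G=g]/m$. For $N$ draws it is $O(\lambda^2/N)$, which tends to zero. The triangle inequality completes the proof. ∎

## S.2 Extension: Several Types of Agents

Assumption 1 requires the same mix of agents in every group. With a panel, $d$ pre-treatment periods $s_1,\dots,s_d$ and $d$ control groups $h_1,\dots,h_d$, groups may differ in their numbers of $d$ types of agents, and each type may have its own trend.

**Assumption S.1.** There are latent vectors $U,U_t\in[0,\infty)^d$ with the same law given $G$, whose moment generating function is finite near zero. There are continuously differentiable $\mathbb R^d$-valued functions $c_\nu$, with $c_\nu(0)=0$, such that for $u\in\mathbb R^d$ and $v\in\mathbb R$ near zero, and for $G\in\{g,h_1,\dots,h_d\}$,
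$$\mathbb E\big[e^{\sum_iu_iY_{s_i}}\mid U,G\big]=e^{\sum_ic_{s_i}(u_i)^\top U},\qquad\mathbb E\big[e^{vY_t(0)}\mid U_t,G\big]=e^{c_t(v)^\top U_t}.$$
The observed matrix $\big(\mathbb E[Y_{s_i}\mid G=h_l]\big)_{l,i\le d}$ is non-singular.

The components of $c_\nu$ are the cumulant generating functions of the contributions of each type. Unlike Assumption 1, this condition keeps a unit's sizes fixed across pre-treatment periods and makes those periods conditionally independent. Define the observed functions
$$M_{g'}(u)=\mathbb E\big[e^{\sum_iu_iY_{s_i}}\mid G=g'\big],\qquad\mathbf M=(M_{h_l})_{l\le d},\qquad\mathbf m(v)=\big(\mathbb E[e^{vY_t}\mid G=h_l]\big)_{l\le d}.$$

**Theorem S.1.** *Under Assumptions 2 and S.1, $\mathbf M$ is invertible near zero and*
$$\mathbb E\big[e^{vY_t(0)}\mid G=g\big]=M_g\big(\mathbf M^{-1}(\mathbf m(v))\big)$$
*for $v$ near zero. Hence $F^0_{gt}$ is identified.*

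**Proof.** Put $\mathcal A_{g'}(w)=\mathbb E[e^{w^\top U}\mid G=g']$, $\boldsymbol{\mathcal A}=(\mathcal A_{h_l})_{l\le d}$ and $\mathbf c(u)=\sum_ic_{s_i}(u_i)$. Then $\mathbf M=\boldsymbol{\mathcal A}\circ\mathbf c$ and $\mathbf m=\boldsymbol{\mathcal A}\circ c_t$.

The Jacobian of $\mathbf M$ at zero is the matrix in Assumption S.1. It is the product of the square Jacobians of $\boldsymbol{\mathcal A}$ and $\mathbf c$, so all three maps are local diffeomorphisms at zero. It follows that $\mathbf c(\mathbf M^{-1}(\mathbf m(v)))=c_t(v)$ for small $v$. Applying $\mathcal A_g$ gives the formula. A moment generating function that is finite near zero determines its law. ∎
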